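# Unforgettable formulae: How much has to be forgotten to save space

Claude

*Autonomous unpublished manuscript*

## Abstract

Forgetting a badly chosen set of variables is known to enlarge a formula. This article asks whether a good choice always exists, and shows that it does not. For every $\varepsilon>0$ there are arbitrarily large minimal CNF formulae, of size $s$ linear in their number of variables, such that forgetting any nonempty set of variables strictly increases the minimal CNF size unless fewer than $(1+\varepsilon)\log_2 s$ variables remain. This threshold is asymptotically exact. It is also reached by definite Horn formulae of size $n^{\Theta(\log\log n)}$ on $n$ variables. Definite Horn formulae of polynomial size reach $(\log_2 n)^{1+\varepsilon}$. The proofs are probabilistic.

## 1 Introduction

Many uses of forgetting leave some freedom about what to forget:

- an agent short of memory discards part of what it knows [4];
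- a summary of a knowledge base leaves out some details [2];
- a SAT preprocessor looks for variables that it can eliminate without enlarging the formula [3, 18].

All of them expect forgetting to save space. Liberatore [11] points out that it may do the opposite, and studies the complexity of telling whether forgetting given variables from a minimal formula fits within a given size. His example is $\{abc\to x,\ x\to l,\ x\to m,\ x\to n\}$. It has ten literal occurrences. Forgetting $x$ brings them to twelve.

An agent that only needs space has an easy way out. It keeps $x$ and forgets $l$, and ten occurrences become eight. The size increase was due to a bad choice.

Is there always a good one?

In a trivial sense there is, since forgetting everything leaves nothing to store. So does forgetting almost everything: about $\log_2 s$ variables fit in size $s$, by listing the forbidden rows of their truth table. But this reduces a formula on a million variables to one on about twenty. The question is **how many variables can always be remembered, if at least one has to go and size must not increase.**

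Much more than a logarithm seems possible. There are exponentially many sets to choose from, and one good set is enough. A formula of linear size contains many variables that occur only a few times. If none can be forgotten alone, perhaps a group can. If no small group can, perhaps a small self-contained part of the formula can be kept.

The main result of this article is that all these attempts may fail on the same formula. The truth table is asymptotically the best that can be guaranteed, including its leading constant. For every $\varepsilon>0$, there are arbitrarily large minimal formulae with $n$ variables and size $s$ as follows, where logarithms are in base two and the hidden constants depend on $\varepsilon$.

| Formulae | Size $s$ | Every nonempty forgetting increases CNF size if it leaves at least |
|---|---|---|
| CNF | $O(n)$ | $(1+\varepsilon)\log s$ variables |
| definite Horn | $n^{\Theta(\log\log n)}$ | $(1+\varepsilon)\log s$ variables |
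| definite Horn | $n^{O(1)}$ | $(\log n)^{1+\varepsilon}$ variables |

The increase can be made steep. For every fixed $\alpha\geq 0$, the formulae can be chosen so that dividing the number of variables by $\rho>1$ multiplies size by more than $\rho^\alpha$. The threshold of the first row then becomes $(1+\alpha+\varepsilon)\log s$, which is again asymptotically exact. The other two thresholds do not change.

Section 2 fixes the notation. Section 3 discusses earlier work, shows what can always be remembered, and reduces the problem to sets of variables of intermediate size. Section 4 is about Horn formulae and Section 5 about arbitrary CNF formulae. Proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Formulae

Formulae are in conjunctive normal form and contain no tautologic clause. The variables occurring in $A$ are $Var(A)$. A formula is *over* an alphabet $V$ if $Var(A)\subseteq V$. As in [11], the *size* $\|A\|$ is the number of literal occurrences in $A$, and $A$ is *minimal* if no equivalent CNF formula is smaller.

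A clause is *definite Horn* if it has exactly one positive literal $v$. It is written $S\to v$, where the *body* $S$ is the set of its negated variables. In the Horn case, an assignment is identified with the set of variables it makes true.

A *prime implicate* of $A$ is an entailed clause with no entailed proper subclause. Prime implicates are derivable by resolution. Therefore, they are definite Horn if $A$ is, and they have at most two literals if all clauses of $A$ do.

### 2.2 Probability

Three standard bounds are used.

- **(P1)** If each of $r$ events has probability at most $p\le 1$ whatever the outcome of the previous ones, at least $j$ of them happen with probability at most $2^rp^j$.
- **(P2)** A uniformly random $i$-element subset of a $k$-element set contains $j$ given elements with probability at most $(i/k)^j$.
- **(P3)** A binomial variable of mean $M$ is at most $M-y$ with probability at most $e^{-y^2/(2M)}$, for $y\ge0$. It is at least $2M$ with probability at most $e^{-M/3}$.

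The first is a union bound. The third is the Chernoff bound.

## 3 Forgetting

The following definition is equivalent to the usual one in terms of consequences [11, Theorem 2].

**Definition 1.** *Let $A$ be over $V$ and let $Y\subseteq V$. A formula over $Y$ expresses forgetting all variables except $Y$ from $A$ if its models are the restrictions to $Y$ of the models of $A$. The least size of such a formula is denoted $\|A\|_Y$.*

The subscript is the set of remembered variables. No new variable may be introduced. Forgetting can be done in stages: if $B$ expresses forgetting all variables except $Y$ from $A$, then $\|B\|_{Y'}=\|A\|_{Y'}$ for every $Y'\subseteq Y$.

A smallest formula expressing forgetting is made of prime implicates of $A$, since otherwise one of its clauses could be shortened. In particular, it is definite Horn if $A$ is.

### 3.1 Size of forgetting

The closest earlier results concern a given set of variables. Lang, Liberatore and Marquis [10] show that the result of forgetting has no polynomial-size representation in general, under a complexity assumption. Liberatore [12, Theorem 8 and Lemma 8] gives definite Horn formulae where forgetting one specific variable increases the minimal size, and where forgetting one specific set increases it exponentially. The exponential increase is classical for projections of functional dependencies [5, 7]. Wang [19] studies forgetting in the tractable fragments. Liberatore [11] bounds the complexity of checking $\|A\|_Y\le k$.

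Lower bounds that hold for every choice are known for the Davis–Putnam procedure, which may generate superpolynomially many clauses in every elimination order [6]. They concern a specific procedure on unsatisfiable formulae. On these, $\|A\|_Y$ is always zero, since the empty clause expresses forgetting.

Whether some choice avoids an increase of the minimal size does not appear to have been asked.

### 3.2 What can always be remembered

Three simple facts set the background. The first is the truth table bound.

**Theorem 1.** *Every $A$ and $Y$ satisfy $\|A\|_Y\le |Y|2^{|Y|}$. If $\|A\|=s\ge2$ and $|Y|\le\log s-\log\log s$, then $\|A\|_Y\le s$.*

Much more holds for binary clauses, by the familiar simplifications of unit, pure and equivalent literals.

**Theorem 2.** *If $A$ is minimal, contains a variable and has at most two literals per clause, then $\|A\|_{Var(A)\setminus\{x\}}<\|A\|$ for some $x\in Var(A)$.*

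The smallest result again has at most two literals per clause. Such a formula can therefore be forgotten gradually, shrinking at every step.

A natural candidate for the opposite behavior is a formula that blows up exponentially. The next theorem excludes it: a very bad choice implies the existence of a good one.

**Theorem 3.** *Let $A$ be over $n$ variables and let $t\ge1$ be an integer. If $\|A\|_Y>(n+1)^{t+1}$ for some $Y$, then $\|A\|_{Y'}=0$ for some $Y'$ of $t$ variables.*

If some choice costs $2^{\Omega(n)}$, another keeps $\Omega(n/\log n)$ variables for free. The formulae sought here have to grow under almost every choice, but cannot grow exponentially under any.

### 3.3 Unforgettable formulae

**Definition 2.** *Let $\alpha\ge0$ and $t\ge1$. A formula $B$ with $n$ variables is $\alpha$-unforgettable down to $t$ if it is minimal and*
$$\|B\|_Y>\left(\frac{n}{|Y|}\right)^{\alpha}\|B\|$$
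*for every $Y\subset Var(B)$ such that $t\le|Y|<n$.*

The case $\alpha=0$ is a plain size increase.

The condition is delicate when $Y$ is almost everything. It then compares two minimal sizes that may be very close. The next lemma avoids the comparison: it is enough that all sets in a window of cardinalities are expensive.

**Lemma 1.** *Let $A$ be over $V$, let $\alpha\ge0$, and let $t$ be an integer with $1\le t\le T<|V|$. Assume that $\|A\|_Y>|V|^\alpha\|A\|$ whenever $t\le|Y|\le T$. Then some formula $B$*

1. *has more than $T$ variables and size at most $(|V|/T)^\alpha\|A\|$;*
2. *expresses forgetting all variables except $Var(B)$ from $A$;*
3. *is $\alpha$-unforgettable down to $t$.*

The idea is to forget whatever is convenient to forget. The window stops this process while many variables are left, and what is left is unforgettable.

## 4 Unforgettable formulae, Horn case

The classical way to make Horn forgetting expensive is a conjunction of alternatives [5]. Each of $g$ variables can be derived in several ways, and all together they imply something else. Forgetting them requires a clause for every combination of their derivations.

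This only works if these $g$ variables are forgotten and their premises are remembered. Here the choice is made after the formula is fixed. The formula therefore contains many overlapping copies of the construction, so that every choice in the window is wrong for at least one.

The alphabet is divided into $q$ *blocks* of $g$ variables. Each copy derives the variables of one block, and is active only when a set of $b$ variables, its *trigger*, is true. Triggers have to be frequent enough to occur in every remembered set. They have to be rare enough that one copy can be activated without the others. The following conditions balance the two needs.

**Definition 3.** *Given positive integers $q,g,a,b,m,w,k$, let*
$$N=qg,\qquad \mu=100\,k\ln N,\qquad \theta=\frac{w+b+g}{k}.$$
*The integers are admissible if:*

- *(a) $g\ge 8b$, $m\ge a$ and $q\ge\mu$;*
- *(b) $300\,\mu\,\theta^{b/3}\le1$;*
- *(c) with probability at least $1/2$, a uniformly random function from a set of $w$ elements to $\{1,\dots,g\}$ takes every value at least $m$ times.*

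Random triggers have the required properties. Alon and Sudakov [1] use random graphs for a similar purpose: to avoid large independent sets while leaving a sizeable one in every small subgraph.

**Lemma 2.** *Let the parameters be admissible and let $V$ be partitioned into $q$ blocks of $g$ variables. There is a family of $b$-element subsets of $V$, the triggers, such that:*

1. *every set $K$ of $k$ variables contains at least $\mu/4$ triggers $R$ for which some $W\subseteq K\setminus R$ of $w$ variables is such that $R\cup W$ contains no block and no other trigger;*
2. *for every set $U$ of $w+b$ variables, at most $q/4$ of the blocks $P$ disjoint from $U$ are such that $U\cup P$ contains a trigger that intersects $P$.*

Each trigger is then assigned a random block and a random division of the alphabet into $g$ classes. The trigger and any $a$ further variables of the $j$-th class, taken outside the block, imply the $j$-th variable of the block. A whole block implies everything.

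**Lemma 3.** *For all admissible parameters there is a definite Horn formula $A$ over $N$ variables such that $\|A\|\le N^{a+b+1}$ and:*

1. $\|A\|_Y\ge\binom ma^g$ *if $k\le|Y|\le q/4$;*
2. $\|A\|_Y\ge(|Y|/k)^b$ *if $|Y|>k$.*

The first point is the window for Lemma 1. The second keeps the resulting formula large, which matters because the threshold is stated in terms of its size.

When $m=2a$ and $a$ grows, $\binom ma^g$ is $2^{(1-o(1))mg}$. If $k$ is only slightly larger than $mg$, remembering $k$ variables costs nearly as much as their truth table, on a logarithmic scale.

**Theorem 4.** *For every $\alpha\ge0$ and $\varepsilon>0$ there are definite Horn formulae with an arbitrarily large number $n$ of variables and size $s=n^{\Theta(\log\log n)}$ that are $\alpha$-unforgettable down to $(1+\varepsilon)\log s$.*

By Theorem 1, the factor $1+\varepsilon$ cannot be replaced by a constant below one.

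The size is slightly superpolynomial because $a$ and $b$ grow. Keeping them constant gives polynomial size and a slightly higher threshold.

**Theorem 5.** *For every $\alpha\ge0$ and $\varepsilon>0$ there are a constant $c$ and definite Horn formulae with an arbitrarily large number $n$ of variables and size at most $n^c$ that are $\alpha$-unforgettable down to $(\log n)^{1+\varepsilon}$.*

## 5 Unforgettable formulae, general case

Without the Horn restriction, the exact threshold is reached in linear size. Lemma 1 is used again, but the window has a different origin.

The formula has only polynomially many models. Remembering somewhat more variables than the logarithm of their number requires excluding most assignments. At the same time, the models are so well spread that short entailed clauses exclude very little. The work is left to long clauses, and many are needed.

The formula encodes a sparse system of equations modulo two. For a row vector $u$ over $GF(2)$, the number of its ones is $|u|$. The first lemma is the standard expansion of sparse random matrices [17], with a correction that makes the matrix invertible.

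**Lemma 4.** *For every integer $\lambda\ge3$ there is $\delta\in(0,1)$ such that, for every $N$, some invertible $N\times N$ matrix $H$ over $GF(2)$ has at most $\lambda+6$ ones per row and satisfies $|uH|\ge\lambda|u|$ whenever $|u|\le\delta N$.*

Fix $\alpha$, $\lambda$, $\delta$ and such a matrix for each $N$. Let
$$\gamma=1-\frac1\lambda,\qquad w=\left\lceil(1+\alpha)\Big(1+\frac2\lambda\Big)\log N\right\rceil,\qquad d=\left\lceil(\log N)^{3/4}\right\rceil,$$
$$\ell=w+\left\lceil\frac{6w}\lambda\right\rceil+2d,\qquad t=\left\lceil\frac{\ell+1}{\gamma}\right\rceil.$$

The alphabet is $X\cup Z$, where $X=\{x_1,\dots,x_N\}$ and $Z=\{z_1,\dots,z_\ell\}$. The equations are
$$(Hx)_i=a_i\,m_i(z)\qquad(i=1,\dots,N),$$
where each $a_i$ is a bit and each $m_i$ is a *cubic monomial*, a product of three distinct variables of $Z$. Both are chosen below.

The formula $A$ contains a clause for every assignment to the variables of an equation that violates it. An equation has at most $\lambda+9$ variables, so $\|A\|\le CN$ with $C=(\lambda+9)2^{\lambda+9}$. Since $H$ is invertible, $A$ has exactly $2^\ell$ models, one for each value of $z$.

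Summing the equations selected by a vector $u$ gives a consequence of $A$:
$$E_u:\qquad (uH)\cdot x=f_u(z),\qquad\text{where } f_u=\sum_i u_ia_im_i.$$
The vector $u$ is *light* if $|u|\le\delta N$ and *heavy* otherwise. For $S\subseteq X$, let $U(S)$ be the space of the vectors $u$ such that $uH$ is zero outside $S$. It has dimension $|S|$. Let $L(S)$ be the set of its light vectors.

Light vectors impose few constraints on a small set.

**Lemma 5.** *If $|S|\le\delta N$, then $L(S)$ is a linear space of dimension at most $|S|/\lambda$. At most $2|S|/\lambda$ coordinates are nonzero in some vector of $L(S)$.*

**Definition 4.** *An assignment to $S\cup S'$, where $S\subseteq X$ and $S'\subseteq Z$, is locally consistent if it extends to an assignment to $S\cup Z$ that satisfies $E_u$ for every $u\in L(S)$.*

The heavy vectors should impose no further constraint on $w$ variables. Their right-hand sides are made into *random cubic forms*: sums in which every cubic monomial appears independently with probability $1/2$.

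**Lemma 6.** *Let $d\ge2$ and let $f_1,\dots,f_j$ be independent random cubic forms. Fix a vector $v\in GF(2)^j$ and a partial assignment that leaves at least $j+2d$ variables free. The probability that no extension $z$ of it satisfies $(f_1(z),\dots,f_j(z))=v$ is at most $2^{-(d-1)\binom d2}$.*

The exponent is cubic in $d$. This is what allows $d$ to be negligible compared with $\log N$ in a union bound over $2^{O(\log^2N)}$ cases.

**Lemma 7.** *For every sufficiently large $N$, the bits $a_i$ and the monomials $m_i$ can be chosen so that every locally consistent assignment to at most $w$ variables extends to a model of $A$.*

Apart from the local constraints, the models form a universal set, one that shows every pattern on every few coordinates [9, 13]. The additional requirement here is that the set is defined by a formula of linear size with no auxiliary variables.

The lower bound measures each clause by how many locally consistent assignments it excludes. Local solutions of expanding linear systems are used in a similar way in proof complexity [8, 15].

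**Lemma 8.** *For every sufficiently large $N$, the formula of Lemma 7 satisfies $\|A\|_Y\ge2^{\gamma w-1}$ whenever $t\le|Y|\le\delta N$.*

Lemma 1 turns this window into the main theorem.

**Theorem 6.** *For every $\alpha\ge0$ and $\varepsilon>0$ there is $c>0$ such that, for every sufficiently large $s_0$, some CNF formula with $n$ variables and size $s$, where $cs_0\le n\le s\le s_0$, is $\alpha$-unforgettable down to $(1+\alpha+\varepsilon)\log s$.*

The constant $1+\alpha$ is optimal. Suppose that a formula with $n\ge cs$ variables is $\alpha$-unforgettable down to an integer $t<n$. Theorem 1 gives $t2^t>(cs/t)^\alpha s$, which implies $t\ge(1+\alpha)\log s-O(\log\log s)$.

## 6 Conclusions

The freedom to choose what to forget is worth asymptotically nothing in the worst case. Every set of $\log s-\log\log s$ variables can be remembered within the original size $s$. For some formulae, no proper subset of the variables with $(1+\varepsilon)\log s$ or more elements can.

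A preprocessor that eliminates a variable only when size does not increase [18] eliminates none from these formulae. Exact minimization does not help it, nor does eliminating half of the variables at once. Liberatore [11] proposes size after forgetting as a measure of how natural a division of knowledge is. By that measure these formulae have no natural division: however their variables are split in two, the larger part alone takes more space than the whole.

Three questions are left open. The proofs are probabilistic, and no explicit family is given. Lemma 1 may lengthen the clauses, so Theorem 6 is not proved for clauses of bounded length; Theorem 2 excludes length two. Finally, whether Horn formulae of polynomial size can be unforgettable down to $O(\log n)$ is not settled by Theorems 4 and 5.

## A Proofs

**Theorem 1** *(truth table bound).*

*Proof.* Take a clause of $|Y|$ literals for each assignment to $Y$ that extends to no model of $A$. These clauses express forgetting and have total size at most $|Y|2^{|Y|}$. If $|Y|\le\log s-\log\log s$, this is at most $\log s\cdot s/\log s=s$. ∎

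**Theorem 2** *(binary clauses).*

*Proof.* The formula $A$ is satisfiable, since otherwise it would be equivalent to the empty clause, of size zero. Suppose that a literal $l$ is a unit clause of $A$, or occurs in $A$ while its negation does not. Replacing $l$ with true expresses forgetting its variable and reduces size.

Otherwise, every literal $l$ over $Var(A)$ has a clause $\neg l\vee l'$ in $A$. Following these implications leads to a cycle. Let $\neg l\vee l'$ be a clause on the cycle. The literals $l$ and $l'$ have different variables and the same value in all models. Replacing $l$ with $l'$ and $\neg l$ with $\neg l'$ therefore expresses forgetting the variable of $l$. No clause grows, and $\neg l\vee l'$ becomes a tautology and is removed. ∎

**Theorem 3** *(a very bad choice implies a good one).*

*Proof.* Let $M$ be the number of models of $A$. It is positive because $\|A\|_Y>0$. Order $Y$. For every assignment to a proper initial segment of $Y$ that extends to a model, at most one value of the next variable prevents the extension. Forbid each such combination by a clause. This expresses forgetting with at most $Mn$ clauses of at most $n$ literals.

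It follows that $M>(n+1)^{t-1}\ge\sum_{i<t}\binom ni$. The Sauer–Shelah lemma [14, 16] states that a set of more than $\sum_{i<t}\binom ni$ assignments to $n$ variables takes all $2^t$ values on some set $Y'$ of $t$ variables. The empty formula expresses forgetting all variables except $Y'$. ∎

**Lemma 1** *(from a window to an unforgettable formula).*

*Proof.* Let $\varphi(Y)=|Y|^\alpha\|A\|_Y$. Among the subsets of $V$ with at least $t$ variables, consider those that minimize $\varphi$. Let $Y^*$ be one of them of least cardinality.

Since $\varphi(Y^*)\le\varphi(V)\le|V|^\alpha\|A\|$, the assumption implies $|Y^*|>T$. Let $B$ be a smallest formula expressing forgetting all variables except $Y^*$. Its size is $\varphi(Y^*)/|Y^*|^\alpha\le(|V|/T)^\alpha\|A\|$. It is minimal, because variables outside $Y^*$ can be replaced by constants in any equivalent formula.

Every proper subset $Y$ of $Y^*$ with at least $t$ variables satisfies $\varphi(Y)>\varphi(Y^*)$. Since $\|B\|_Y=\|A\|_Y$, this means
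$$\|B\|_Y>(|Y^*|/|Y|)^\alpha\|B\|.$$

It remains to show $Var(B)=Y^*$. If some $x\in Y^*$ did not occur in $B$, the set $Y=Y^*\setminus\{x\}$ would have at least $t$ variables and satisfy $\|B\|_Y\le\|B\|$. This contradicts the inequality above. ∎

**Lemma 2** *(triggers).*

*Proof.* Admissibility implies $N\ge8$, $\mu\ge200k$ and $8b/k\le\theta<1$. Moreover, $\binom kb\ge(k/b)^b\ge\theta^{-b/3}\ge\mu$. Make every $b$-element subset of $V$ a trigger independently with probability $p=\mu/\binom kb$.

**Few triggers overlap much.** Fix a set $K$ of $k$ variables. The number $M$ of triggers in $K$ is binomial of mean $\mu$. By (P3), it lies in $[\mu/2,2\mu]$ except with probability at most $2e^{-\mu/8}$.

Condition on such a value of $M$ and list these triggers in random order. Each is uniform among the $b$-element subsets of $K$ not yet listed. Call it *crowded* if it shares more than $b/3$ variables with an earlier one.

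By (P2), a uniform $b$-element subset shares more than $b/3$ variables with a given one with probability at most
$$2^b(b/k)^{b/3}=(8b/k)^{b/3}\le\theta^{b/3}.$$
Excluding the sets already listed does not increase the probability of being crowded, since they would all be crowded. Each trigger is therefore crowded with conditional probability at most $2\mu\theta^{b/3}\le1/150$. By (P1), at least $M/4$ are crowded with probability at most
$$2^M150^{-M/4}\le e^{-M/2}\le e^{-\mu/4}.$$

There are at most $N^k$ sets $K$, and $3N^ke^{-\mu/8}\le3N^{-11k}<1/2$. With probability greater than $1/2$, every $K$ has $M\in[\mu/2,2\mu]$ triggers, fewer than $M/4$ of which are crowded in some order.

**The first property.** Assume this is the case for $K$. Two uncrowded triggers share at most $b/3$ variables. Hence a crowded trigger shares more than $2b/3$ variables with at most one uncrowded trigger. Discard the crowded triggers and these uncrowded ones. At least $M/2\ge\mu/4$ triggers remain.

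Let $R$ be one of them. Every other trigger in $K$ has at least $b/3$ variables outside $R$. So has every block, since $g\ge8b$. Choose $W$ uniformly among the $w$-element subsets of $K\setminus R$. Since $w/(k-b)\le\theta$, (P2) bounds the expected number of blocks and other triggers in $R\cup W$ by $(2\mu+k)\theta^{b/3}<1$. Some $W$ gives none.

**The second property.** Fix $U$ and a block $P$ disjoint from it. The probability that $U\cup P$ contains a trigger intersecting $P$ is at most
$$p\binom{w+b+g}{b}\le\mu\theta^b\le1/300.$$
For different blocks, these events depend on disjoint families of sets and are independent. By (P1), at least $q/4$ of them happen with probability at most $2^q300^{-q/4}\le2^{-q}$. There are at most $N^k=e^{\mu/100}$ sets $U$, and $q\ge\mu$. The second property therefore fails with probability less than $1/2$.

Both properties hold together with positive probability. ∎

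**Lemma 3** *(the Horn window).*

*Proof.* Fix triggers as in Lemma 2 and number the variables of each block from $1$ to $g$. For every trigger $R$, choose a block $P_R$ and a function $h_R:V\to\{1,\dots,g\}$, all uniformly and independently. The formula $A$ has two kinds of clauses.

- $R\cup S\to c_j$, where $R$ is a trigger disjoint from $P_R$, the set $S\subseteq V\setminus(R\cup P_R)$ comprises $a$ variables on which $h_R$ has value $j$, and $c_j$ is the $j$-th variable of $P_R$.
- $P\to v$, where $P$ is a block and $v\in V\setminus P$.

The first kind has total size at most $(a+b+1)N^{a+b}$, the second at most $2N^2$. Admissibility implies $a\le m\le w$, hence $a+b+3\le w+b+g<k\le N$. Therefore, $\|A\|\le N^{a+b+1}$.

The proof has three steps. Every set in the window is shown to isolate one copy of the construction. That copy gives the first bound. The second follows by counting bodies.

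**Every set isolates a copy.** Fix $Y$ with $k\le|Y|\le q/4$. It contains at least $|Y|/(2k)$ disjoint sets of $k$ variables. The first property of Lemma 2 gives at least $|Y|\mu/(8k)=12.5\,|Y|\ln N$ distinct triggers $R\subseteq Y$, each with a set $W\subseteq Y$. Fix these pairs independently of the random choices. Call a pair *successful* if:

- $P_R$ is disjoint from $Y$;
- $R$ is the only trigger in $R\cup W\cup P_R$;
- $h_R$ takes every value at least $m$ times on $W$.

At most $q/4$ blocks intersect $Y$. By Lemma 2, at most $q/4$ of the others violate the second condition. The third condition holds with probability at least $1/2$ by admissibility. Each pair is therefore successful with probability at least $1/4$, independently of the others. None is with probability at most $e^{-12.5|Y|\ln N/4}\le N^{-3|Y|}$.

The sum over all $Y$ is at most $\sum_{y\ge1}N^{-2y}<1$. Fix the choices so that every $Y$ in the window has a successful pair.

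**The first bound.** Let $(R,W)$ be successful for $Y$, and let $P_R=\{c_1,\dots,c_g\}$. For every $j$, choose a set $S_j$ of $a$ variables of $W$ on which $h_R$ has value $j$. Let $I=R\cup S_1\cup\dots\cup S_g$. There are at least $\binom ma^g$ such sets $I$, all proper subsets of $Y$.

A model of $A$ that contains $I$ contains $P_R$, and is therefore $V$. Hence $I$ is not the restriction of a model to $Y$.

Every proper subset $I'$ of $I$ is such a restriction. To show this, let
$$J=I'\cup\{c_j\mid R\cup S_j\subseteq I'\}.$$
Then $J\cap Y=I'$. The set $J$ misses some variable of $P_R$. It contains no other block, since that block would be inside $R\cup W$. It therefore satisfies the clauses of the second kind. The only trigger it may contain is $R$. If it contains the body of a clause $R\cup S\to c_j$ of this trigger, then $S=S_j$ and $c_j\in J$. Thus $J$ is a model of $A$.

A formula expressing forgetting has a clause falsified by $I$. The negated variables of this clause form a subset $I'$ of $I$, and the assignment $I'$ falsifies the clause as well. By the previous paragraph, $I'=I$. Different sets $I$ therefore require different clauses.

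**The second bound.** Let $|Y|>k$ and let $B$ express forgetting all variables except $Y$. Every set of fewer than $b$ variables is a model of $A$. Hence every clause of $B$ has at least $b$ negated variables.

Every $K\subset Y$ of $k$ variables is in the window, so it contains a set $I$ as above. The only model of $A$ containing $K$ is then $V$. As an assignment to $Y$, the set $K$ falsifies a clause of $B$, and so contains its negated variables. By (P2), a given clause does this for at most a fraction $(k/|Y|)^b$ of the sets $K$. Therefore, $B$ has at least $(|Y|/k)^b$ clauses. ∎

**Theorem 4** *(Horn formulae, exact threshold).*

*Proof.* Fix $\eta\in(0,1/2]$ such that $(1+\eta)^2(1+2\eta)<1+\varepsilon$. Let $q$ tend to infinity, let $L=\log q$, and set
$$a=\lceil8\eta^{-2}\ln L\rceil,\qquad b=\lceil a/\eta\rceil,\qquad m=2a,\qquad g=\left\lceil\frac{(1+2\eta)bL}{2a}\right\rceil,$$
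$$w=\lceil(1+\eta)mg\rceil,\qquad k=\lceil(1+\eta)(w+b+g)\rceil.$$
Then $a,b=\Theta(\log L)$, $g=\Theta(L)$ and $\log N=(1+o(1))L$. Moreover,
$$k=\big((1+\eta)^2(1+2\eta)+o(1)\big)\,bL,$$
and $\mu\le L^3$ for large $q$.

**Admissibility.** Condition (a) holds for large $q$. Condition (b) follows from
$$\theta^{b/3}\le(1+\eta)^{-b/3}\le e^{-\eta b/6}\le e^{-a/6}\le L^{-5}.$$
For condition (c), the number of occurrences of a given value is binomial of mean at least $(1+\eta)m$. By (P3), it is below $m$ with probability at most $e^{-\eta^2m/4}\le L^{-4}$. There are only $g=O(L)$ values.

**The window.** Let $A$ be the formula of Lemma 3. Since $\binom{2a}a\ge2^{2a}/(2a+1)$,
$$\log\binom ma^g\ge(1+2\eta-o(1))\,bL.$$
On the other hand,
$$\log(N^\alpha\|A\|)\le(\alpha+a+b+1)\log N\le(1+\eta+o(1))\,bL.$$
For large $q$, Lemma 1 applies with $t=k$ and $T=q/4$. It gives a formula $B$ that is $\alpha$-unforgettable down to $k$, with $q/4<n\le N$ variables. Being a smallest expression of forgetting from $A$, it is definite Horn.

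**The size.** Lemma 1 gives $\log s\le(1+\eta+o(1))bL$. The second bound of Lemma 3 gives $\log s\ge b\log(q/(4k))=(1-o(1))bL$. Since $\log n=(1+o(1))L$, the size is $n^{\Theta(\log\log n)}$. By the choice of $\eta$, for large $q$ it holds that $k\le(1+\varepsilon)\log s$. ∎

**Theorem 5** *(Horn formulae, polynomial size).*

*Proof.* Let $\eta=\min(\varepsilon,1)/4$, let $q$ tend to infinity, let $L=\log q$, and set
$$a=1,\quad b=\lceil12/\eta\rceil,\quad g=\lceil L\rceil,\quad m=\lceil L^\eta\rceil,\quad w=2mg,\quad k=\lceil L^{1+3\eta}\rceil.$$
For large $q$, it holds that $\mu\le L^3$ and $\theta\le L^{-\eta}$, hence $\theta^{b/3}\le L^{-4}$. Conditions (a) and (b) follow. Condition (c) follows from (P3), because $ge^{-m/4}$ tends to zero.

The formula $A$ of Lemma 3 satisfies $N^\alpha\|A\|\le N^{\alpha+b+2}=2^{O(L)}$, while $\binom ma^g\ge2^{\eta L\log L}$. Lemma 1 applies with $t=k$ and $T=q/4$. The resulting definite Horn formula has $n>q/4$ variables and size at most $N^{\alpha+b+2}$. For large $q$, this is at most $n^{\alpha+b+3}$, and $k\le(\log n)^{1+\varepsilon}$. ∎

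**Lemma 4** *(the matrix).*

*Proof.* Let $r=\lambda+5$ and $\delta=1/(4e\,2^rr^2)$. Let each row of a matrix $G$ be the sum of $r$ independently drawn uniform unit vectors.

Consider $i$ rows, where $1\le i\le\delta N$. Each of their $ri$ draws repeats an earlier one with conditional probability at most $ri/N$. By (P1), the probability that some $i$ rows have at least $2i$ repetitions is at most
$$\left(\frac{eN}i\right)^i2^{ri}\left(\frac{ri}N\right)^{2i}=\left(\frac{e\,2^rr^2i}{N}\right)^i\le4^{-i}.$$
The sum over $i$ is less than one. Fix $G$ so that this happens for no $i$. Among the draws of any $i\le\delta N$ rows, at most $4i$ fall in a column drawn more than once. At least $(r-4)i$ columns are drawn exactly once. Hence $|uG|\ge(\lambda+1)|u|$ whenever $|u|\le\delta N$.

Let $H=G+D$, where the entries of the diagonal matrix $D$ are chosen in order so that every leading principal minor of $H$ is one. This is possible because the $j$-th minor is an affine function of the $j$-th diagonal entry, with the previous minor as its coefficient. The matrix $H$ is invertible and has at most $r+1$ ones per row. If $|u|\le\delta N$, then $|uH|\ge|uG|-|u|\ge\lambda|u|$. ∎

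**Lemma 5** *(light vectors).*

*Proof.* Every $u\in L(S)$ satisfies $\lambda|u|\le|uH|\le|S|$. The sum of two such vectors is in $U(S)$ and has at most $2|S|/\lambda\le\delta N$ ones. Hence $L(S)$ is a linear space.

A space of dimension $j$ contains a vector with at least $j$ ones, namely the sum of a basis in reduced echelon form. This bounds the dimension. A coordinate that is nonzero in some vector of a space is nonzero in exactly half of them. The number of such coordinates is twice the average of $|u|$, which gives the bound $2|S|/\lambda$. ∎

**Lemma 6** *(random cubic forms).*

*Proof.* Choose disjoint sets $P$ and $Q$ of free variables with $|P|=j+d$ and $|Q|=d$. Set the other free variables to zero. Call a monomial *special* if it has one variable in $P$ and two in $Q$. Condition on the coefficients of all other monomials.

For a pair $\pi\subseteq Q$, set the variables of $\pi$ to one and the rest of $Q$ to zero. As a function of the values $y$ of $P$, the vector $(f_1,\dots,f_j)$ becomes
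$$\psi_\pi(y)+M_\pi y.$$
The function $\psi_\pi$ is fixed by the conditioning. The matrix $M_\pi$ comprises the coefficients of the special monomials containing $\pi$, since the other special monomials vanish. The matrices $M_\pi$ are uniform and independent.

Distinct nonzero vectors over $GF(2)$ are pairwise linearly independent. Therefore, the events $M_\pi y=v+\psi_\pi(y)$ for $y\ne0$ are pairwise independent, each of probability $2^{-j}$. The number of them that happen has mean $(2^{j+d}-1)2^{-j}\ge2^{d-1}$, and variance at most its mean. By Chebyshev's inequality, it is zero with probability at most $2^{1-d}$. Multiplying over the $\binom d2$ pairs proves the claim. ∎

**Lemma 7** *(locally consistent assignments extend).*

*Proof.* The monomials are chosen first, then the bits. The extension property is derived last. Note that $w$ and $\ell$ are $O(\log N)$, and that $w\le\delta N$ for large $N$.

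**The monomials.** Choose the $m_i$ uniformly and independently. Since $H$ is invertible, at most $(N+1)^w$ vectors $u$ satisfy $|uH|\le w$. For a heavy $u$ and a cubic monomial $m$, the probability that no $i$ has both $u_i=1$ and $m_i=m$ is at most $e^{-\delta N/\ell^3}$. The product $(N+1)^w\ell^3e^{-\delta N/\ell^3}$ tends to zero. The monomials can therefore be fixed so that:

> (∗) for every cubic monomial $m$, every heavy $u$ with $|uH|\le w$ is nonzero on $I_m=\{i\mid m_i=m\}$.

**The bits.** For every $S\subseteq X$ with $|S|\le w$, fix vectors $u^1,\dots,u^j$ that complete a basis of $L(S)$ to one of $U(S)$. Their number $j$ is at most $|S|$. Every nontrivial combination of them lies in $U(S)\setminus L(S)$, so (∗) applies to it. Their restrictions to each $I_m$ are therefore linearly independent.

Choose the bits $a_i$ uniformly and independently. The coefficient of $m$ in $f_u$ is $\sum_{i\in I_m}u_ia_i$. By linear independence, the coefficients of $m$ in $f_{u^1},\dots,f_{u^j}$ are uniform and independent. Since the sets $I_m$ are disjoint, $f_{u^1},\dots,f_{u^j}$ are independent random cubic forms.

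Apply Lemma 6 to every $S$, every partial assignment to $Z$ with at least $j+2d$ free variables, and every target vector. These are at most $(N+1)^w3^\ell2^w=2^{O(\log^2N)}$ cases. Each fails with probability $2^{-\Omega((\log N)^{9/4})}$. For large $N$, the bits can be fixed so that none fails.

**The extension.** Consider a locally consistent assignment to $S\cup S'$, where $|S|+|S'|\le w$. Let $\xi$ be its part on $S$, and let $z^*$ be an assignment to $Z$ that witnesses local consistency.

Fix as in $z^*$ the variables of $S'$ and those of every $m_i$ such that $u_i=1$ for some $u\in L(S)$. By Lemma 5, these are at most $|S'|+6|S|/\lambda$. The number of free variables of $Z$ is at least
$$\ell-|S'|-6w/\lambda\ \ge\ w-|S'|+2d\ \ge\ j+2d.$$
Hence some extension $z$ is such that $(\xi,z)$ satisfies $E_{u^1},\dots,E_{u^j}$. It also satisfies $E_u$ for every $u\in L(S)$, because $f_u(z)=f_u(z^*)$ for these vectors. By linearity, it satisfies $E_u$ for every $u\in U(S)$.

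Let $(x,z)$ be the model of $A$ with this value of $z$. For $x_i\in S$, take $u$ such that $uH$ is the $i$-th unit vector. Then $E_u$ gives $x_i=f_u(z)=\xi_i$. This model extends the given assignment. ∎

**Lemma 8** *(the general window).*

*Proof.* Let $Y_X=Y\cap X$. Draw $z$ uniformly. Then draw $\xi$ uniformly among the assignments to $Y_X$ such that $(\xi,z)$ satisfies $E_u$ for every $u\in L(Y_X)$. Such assignments exist, because $z$ extends to a model. Let $\tau$ be the restriction of $(\xi,z)$ to $Y$.

**The random assignment is spread.** Let $S\subseteq Y_X$ and $S'\subseteq Y\cap Z$. Given $z$, the vector $\xi$ is uniform on an affine space, and so is its restriction to $S$. The linear forms that are constant on this restriction are the vectors $uH$ with $u\in L(Y_X)$ that are zero outside $S$. These are exactly the ones with $u\in L(S)$. By Lemma 5, the restriction ranges over at least $2^{\gamma|S|}$ values. Therefore, $\tau$ takes any given value on $S\cup S'$ with probability at most
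$$2^{-|S'|}\,2^{-\gamma|S|}\le2^{-\gamma|S\cup S'|}.$$

**It is often not a model.** Let $B$ express forgetting all variables except $Y$. It has at most $2^\ell$ models over $Y$. The assignment $\tau$ is one of them with probability at most $2^{\ell-\gamma t}\le1/2$.

**Short clauses never exclude it.** Since $L(S)\subseteq L(Y_X)$ for $S\subseteq Y_X$, every restriction of $\tau$ is locally consistent. By Lemma 7, its restrictions to at most $w$ variables extend to models of $A$. The clauses of $B$ are entailed by $A$. Hence $\tau$ always satisfies those with at most $w$ literals.

**Long clauses rarely exclude it.** A clause with more than $w$ literals is falsified by $\tau$ with probability at most $2^{-\gamma w}$. Some clause of $B$ is falsified with probability at least $1/2$. Therefore, $B$ has at least $2^{\gamma w-1}$ long clauses. ∎

**Theorem 6** *(linear size, exact threshold).*

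*Proof.* As $N$ grows, $t/\log N$ tends to
$$\frac{(1+\alpha)(1+2/\lambda)(1+6/\lambda)}{1-1/\lambda}.$$
Fix $\lambda\ge3$ so that this limit is less than $1+\alpha+\varepsilon$.

Let $\kappa=1/\lambda-2/\lambda^2$, which is positive. Since $\gamma(1+2/\lambda)=1+\kappa$, for large $N$
$$2^{\gamma w-1}\ \ge\ \tfrac12N^{(1+\alpha)(1+\kappa)}\ >\ (N+\ell)^\alpha\,CN\ \ge\ (N+\ell)^\alpha\|A\|.$$
By Lemma 8, Lemma 1 applies with $V=X\cup Z$ and $T=\delta N$. It gives a formula that is $\alpha$-unforgettable down to $t$ and satisfies
$$\delta N<n\le s\le C'N,\qquad\text{where } C'=(2/\delta)^\alpha C.$$

Take $N=\lfloor s_0/C'\rfloor$ and $c=\delta/(2C')$. For large $s_0$, this gives $cs_0\le n\le s\le s_0$. Since $\log s/\log N$ tends to one, it also gives $t\le(1+\alpha+\varepsilon)\log s$. ∎
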